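# Iterated tableau cuts for general disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For disjunctions other than splits, the cuts read from the bases of the simplex tableau can be weaker than lift-and-project cuts. We ask how many rounds of tableau cuts, from all feasible and infeasible bases, give the convex hull of one fixed disjunction over a polytope. Each term is a single inequality. For two terms, two rounds suffice in every dimension if the system contains one row bounding the violation of the terms; such a row can always be appended. Without it, more than two rounds may be needed, but finitely many suffice. For every nontrivial disjunction with three or more irredundant terms, there is a polytope, with one additional variable, on which no finite number of rounds suffices.

**Keywords** Disjunctive programming, lift-and-project cuts, intersection cuts, rank.

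## 1 Introduction

Let $P=\{x\in\mathbb R^n : Ax\ge b\}$ be a polytope, and consider the disjunction

$$d^1x\ge d^1_0\ \vee\ \cdots\ \vee\ d^qx\ge d^q_0. \tag{1}$$

Let $P_D$ be the convex hull of the points of $P$ that satisfy (1). There are two standard ways of cutting $P$ down towards $P_D$. *Lift-and-project cuts* [3], [4] are found by solving a cut generating linear program (CGLP), and together they describe $P_D$. *Tableau cuts* are read from a basis of $Ax\ge b$ by a closed formula. They are the intersection cuts of Balas [2], with negative coefficients allowed as in Glover [10].

For split disjunctions the two families describe the same set, as shown by Balas and Perregaard [6] and by Andersen, Cornuéjols and Li [1]. This fails for general two-term disjunctions [1], [11]. In particular, Kis [11] gives a planar example whose optimal lift-and-project cut strictly dominates the tableau cuts of all bases, feasible or not. Balas and Kis [5] characterize the lift-and-project cuts that come from a basis and call the others *irregular*. Balas and Serra [7] measure how often irregular cuts occur.

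These results concern the original tableau. But a cut that has been added is a new row, and it creates new bases. Can the irregular cuts be recovered from these bases, and after how many rounds?

**Definition 1** *Let $S^0=S$ be the system $Ax\ge b$. Obtain $S^{k+1}$ by adding to $S^k$ the tableau cuts of all bases of $S^k$, feasible or not, whose basic solution violates (1). No row is deleted. Let $P^k$ be the solution set of $S^k$.*

- *The* tableau rank *of $S$ with respect to (1) is the least $k$ with $P^k=P_D$, or $\infty$ if there is none.*
- *For $q=2$, a* bounding row *is an inequality $a_1(d_0^1-d^1x)+a_2(d_0^2-d^2x)\le a_0$ with $a_1,a_2\ge0$, $a_1+a_2>0$ and $a_0>0$.*

As $P$ is bounded, a redundant bounding row can always be appended. For a complementarity constraint, a positive upper bound on either of the two variables is a bounding row.

**Main results.** Throughout, $P$ is a polytope.

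1. If $q=2$ and $S$ contains a bounding row, the tableau rank is at most two (Theorem 1). Each basic lift-and-project cut is recovered with at most two explicit tableau cuts. The bound is attained for every pair of nonparallel terms. Consequently, a facial disjunctive program with $m$ two-term disjunctions, each with a bounding row, is convexified in $2m$ rounds (Corollary 1).
2. If $q=2$ and there is no bounding row, the rank can exceed two, even on a cube (Example 2). It is always finite (Theorem 2).
3. If $q\ge3$, some point violates (1), and no term is redundant, then some polytope in one additional variable has infinite rank (Theorem 3). If the set of points violating (1) is bounded, there are examples, in more variables, where no valid inequalities in the variables of (1) can repair this.

Thus irregular cuts of two-term disjunctions are tableau cuts of higher rank, while from three terms on they can be out of reach altogether.

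The closest precedent we know is Figure 1 of [7], where one irregular cut becomes regular after an intersection cut is added. We know of no earlier general bound. The rank results of Basu, Cornuéjols and Margot [8] and Del Pia [9] concern a different question: they simulate cuts from one disjunction by the full convex hull operation for other disjunctions.

**Organization.** Section 2 recalls the two families of cuts. Sections 3 and 4 treat two-term disjunctions with and without a bounding row. Section 5 treats three or more terms.

**Notation and terminology.** We identify an inequality $s(x)\ge0$ with the affine function $s$, and call the members of a system its *rows*. Put $y_t=d_0^t-d^tx$, so that (1) says that $y_t\le0$ for some $t$. The points violating (1) form the open set $W=\{x: y_t(x)>0 \text{ for all } t\}$. We write $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$.

## 2 Preliminaries

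### 2.1 Tableau cuts

A *basis* is a set $N$ of $n$ rows with a unique common zero $p$, its *apex*. In simplex terminology, these rows are the nonbasic slacks. The basis is *admissible* if $p\in W$. In that case put $\bar y_t=y_t/y_t(p)$ and write $\bar y_t=1-\sum_{s\in N}a^t_s\,s$. The *tableau cut* of $N$ is $c_N\ge0$, where

$$c_N=\sum_{s\in N}\big(\max_t a^t_s\big)\,s-1 .$$

For $q=2$ this is formula (16) of [11], divided by its right-hand side. It does not change when rows or functions $y_t$ are multiplied by positive numbers. By definition,

$$c_N+\bar y_t=\sum_{s\in N}u^t_s\,s,\qquad u^t_s\ge0,\qquad \min_t u^t_s=0\ \text{ for each } s\in N. \tag{2}$$

Hence all rows of all the systems $S^k$ are valid for $P_D$. Two more facts follow directly.

- **(T)** If $c_N$ and $y_t$ vanish at a point of $P_D$, then so does every row with $u_s^t>0$.
- **(R)** If $r\in N$, then on the hyperplane $r=0$ the function $c_N$ is the tableau cut of $N\setminus\{r\}$ for the restricted rows and the restricted disjunction.

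For $q=2$, write $\bar y_1-\bar y_2=\sum_{s\in N} w_s s$. Then (2) gives $u^1=w^+$ and $u^2=w^-$. Conversely, identities of this form characterize the cut.

**Lemma 1** *Let $q=2$ and let $N$ be admissible. Suppose that $f+\lambda_1y_1=\sum_{s\in N}u_ss$ and $f+\lambda_2y_2=\sum_{s\in N}v_ss$, where $\lambda_1>0$, $u,v\ge0$, and $u_sv_s=0$ for all $s$. Then $f$ is a positive multiple of $c_N$.*

**Proof** Evaluating at the apex gives $\lambda_1y_1(p)=\lambda_2y_2(p)=:\theta>0$. Subtracting the two identities gives $\theta w=u-v$, so $u=\theta w^+$. Thus $f=\theta(-\bar y_1+\sum w_s^+s)=\theta c_N$. □

### 2.2 Lift-and-project cuts

If $P$ has at most one point, its rank is at most one, so assume here that it has more. We regard an affine function $f_0+ax$ also as the linear function $f_0x_0+ax$ on $\mathbb R^{n+1}$. Let

$$K=\{x\in\mathbb R^{n+1}: s(x)\ge0 \text{ for all } s\in S\},\qquad K_t=\{x\in K: y_t(x)\le0\}.$$

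Then $x_0>0$ on $K\setminus\{0\}$. In particular, the rows span all linear functions on $\mathbb R^{n+1}$. A set of $n$ linearly independent rows is an admissible basis exactly when it has a common zero at which $x_0$ and all the $y_t$ are positive.

Let $q=2$. By Farkas' lemma, $\ell\ge0$ is valid for $P_D$ if and only if

$$\ell+\lambda_1y_1=\sum_{s\in S}u_ss,\qquad \ell+\lambda_2y_2=\sum_{s\in S}v_ss\qquad\text{for some } u,v,\lambda\ge0. \tag{3}$$

The multipliers $(u,v,\lambda)$ occurring in (3) form a pointed cone. Its extreme rays, suitably normalized, are the basic feasible solutions of the CGLP, and we call the corresponding $\ell$ *basic lift-and-project cuts*. Every valid inequality for $P_D$ is a nonnegative combination of these.

If $\ell$ is not valid for $P$, then $\lambda_1,\lambda_2>0$ in (3). We then rescale $y_1$ and $y_2$ so that $\lambda_1=\lambda_2=1$, and we put $z=-\ell$.

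## 3 Two-term disjunctions with a bounding row

**Theorem 1** *Let $q=2$, and let $S$ describe a polytope $P$ and contain a bounding row. Then the tableau rank is at most two.*

*More precisely, suppose $P$ has more than one point, and let $\ell$ be a basic lift-and-project cut that is not valid for $P$. Then $S$ has a tableau cut $g$ such that, up to positive scaling, one of the following holds:*

- *$\ell$ is $g$ plus a nonnegative combination of rows of $S$;*
- *$\ell$ is the tableau cut of a basis consisting of $g$ and $n-1$ rows of $S$.*

**Proof** It suffices to prove the second statement. Let $I$ and $J$ be the supports of $u$ and $v$ in the extreme ray defining $\ell$. They are disjoint, since for each row $s$ the vector with $u_s=v_s=1$ and all other entries zero lies in the cone of multipliers. After scaling the rows,

$$y_1=z+\sum_{s\in I}s,\qquad y_2=z+\sum_{s\in J}s. \tag{4}$$

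By extremality, the linear dependence among $y_1$, $y_2$ and the rows of $I\cup J$ is unique up to a scalar. It involves $y_2$, so $y_1$ and the rows of $I\cup J$ are independent. Hence $z$ and the rows of $I\cup J$ are independent.

Let $T$ be the bounding row. In homogeneous form, $a_0x_0=T+a_1y_1+a_2y_2$. Therefore, for every $x\in\mathbb R^{n+1}$,

$$T(x)\ge0,\quad y_1(x)>0,\quad y_2(x)>0\qquad\Longrightarrow\qquad x_0>0. \tag{5}$$

Extend $I\cup J$ to a set $N$ of $n$ rows which, together with $z$, form a coordinate system of $\mathbb R^{n+1}$. If $T$ is not in the span of $z$ and $I\cup J$, choose $N$ to contain $T$. Let $e$ be the point where $z=1$ and the rows of $N$ vanish. Then $y_1(e)=y_2(e)=1$. If $T(e)\ge0$, then $N$ is admissible by (5), and $\ell$ is its tableau cut by (4) and Lemma 1.

Now let $T(e)<0$. Then $T\notin N$, so $T$ lies in the span of $z$ and $I\cup J$. After scaling $T$,

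$$T=\ell+\sum_{s\in I\cup J}\alpha_s s .$$

Some $\alpha_s$ is positive, since $\ell$ is not valid for $P$. By symmetry between the terms, we may assume that $\gamma:=\max_{s\in I}\alpha_s>0$. Let $i\in I$ attain this maximum.

*The first cut.* Let $N_1=(N\setminus\{i\})\cup\{T\}$. These rows are independent. They vanish at the point where $z=\gamma$, row $i$ equals $1$, and the other rows of $N$ are zero. At that point $y_1=1+\gamma$, $y_2=\gamma$ and $T=0$, so $N_1$ is admissible by (5). Define

$$g=\ell+\sum_{s\in J}\beta_ss,\qquad \beta_s=\max\Big\{\frac{\alpha_s}{1+\gamma},\,-1\Big\}.$$

From (4) we obtain

$$
\begin{aligned}
(1+\gamma)g+\gamma y_1&=T+\sum_{s\in I}(\gamma-\alpha_s)s+\sum_{s\in J}\big((1+\gamma)\beta_s-\alpha_s\big)s,\\
g+y_2&=\sum_{s\in J}(1+\beta_s)s .
\end{aligned}
$$

All coefficients on the right are nonnegative, and that of row $i$ is zero. Each $s\in J$ has coefficient zero in at least one of the two lines. By Lemma 1, $g$ is the tableau cut of $N_1$ up to scaling. If no $\beta_s$ is positive, then $\ell=g+\sum_{s\in J}|\beta_s|s$ and we are done.

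*The second cut.* Otherwise let $\delta:=\max_{s\in J}\beta_s>0$, attained at $j$, so that $\alpha_j=(1+\gamma)\delta$. Let $N_2=(N\setminus\{j\})\cup\{g\}$. These rows are independent. They vanish at the point where $z=\delta$, row $j$ equals $1$, and the other rows of $N$ are zero. At that point $y_1=\delta$, $y_2=1+\delta$ and $T=\alpha_j-\delta=\gamma\delta>0$. So $N_2$ is admissible by (5). Finally,

$$\ell+y_1=\sum_{s\in I}s,\qquad (1+\delta)\ell+\delta y_2=g+\sum_{s\in J}(\delta-\beta_s)s .$$

The right-hand sides are nonnegative combinations of disjoint subsets of $N_2$. By Lemma 1, $\ell$ is the tableau cut of $N_2$ up to scaling. □

For a split, $x_0$ is a positive combination of $y_1$ and $y_2$. Then $N$ is always admissible, and the argument reduces to the correspondence of [6].

**Example 1** This is the example of [11]. Let $y_1=x_1+10x_2-1$ and $y_2=-x_1+10x_2+1$. Let $S$ consist of $0\le x_1,x_2\le2$, $y_1\ge0$ and $y_2\ge0$. The only admissible bases have apexes $(0,2)$ and $(2,2)$. Their cuts are

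$$19x_1-210x_2\ge-21\qquad\text{and}\qquad -19x_1-210x_2\ge-59.$$

The point $(1,4/21)$ satisfies both, but it violates the facet $\ell=1-10x_2\ge0$ of $P_D$.

The row $x_2\le2$ is a bounding row. In the proof above, $I=\{x_1\}$, $J=\{2-x_1\}$ and $\gamma=19/2$, and $g$ is the second of the two cuts. The basis $\{x_1,g\}$ has apex $(0,59/210)$, and its tableau cut is $x_2\le1/10$. So the rank is exactly two.

Any disjunction with two nonparallel terms takes this form in suitable affine coordinates. Taking the product with a cube in the remaining coordinates does not change the cuts. Hence the bound of Theorem 1 is attained for every such disjunction.

Now consider $m$ two-term disjunctions, violated on the sets $W_1,\dots,W_m$, and let a round add the tableau cuts of all of them. The lift-and-project closure of $P$ is $\mathcal L(P)=\bigcap_k\operatorname{conv}(P\setminus W_k)$. The program is *facial* if the points of $P$ satisfying any one term form a face of $P$.

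**Corollary 1** *Let $S$ describe a polytope and contain a bounding row for each of the $m$ disjunctions. Then $P^{2r}\subseteq\mathcal L^r(P)$ for all $r$. If the program is facial, then $P^{2m}$ is the convex hull of its feasible points.*

**Proof** Theorem 1 applied to $S^{2r}$ gives $P^{2r+2}\subseteq\mathcal L(P^{2r})$, and $\mathcal L$ is monotone. For a facial program, Balas [3] proved that imposing the disjunctions one at a time, and taking the convex hull after each, yields the convex hull of the feasible points. So $\mathcal L^m(P)$ is this hull. □

This covers linear programs with $m$ complementarity constraints that have a bounded relaxation and an explicit positive upper bound on one variable of each pair.

## 4 Two-term disjunctions without a bounding row

We first show that the bounding row cannot be dropped from Theorem 1.

**Example 2** Let $S$ consist of the eight facets of $[0,1]^4$, and let

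$$z=x_2+x_3+2x_4-2,\qquad y_1=z+x_1+2x_2,\qquad y_2=z+(1-x_1)+2x_3.$$

The inequality $z\le0$ is valid for $P_D$. This hull contains the origin and the segments

$$F_1=[(0,0,0,1),(0,0,1,\tfrac12)],\qquad F_2=[(1,0,0,1),(1,1,0,\tfrac12)],$$

and $z=y_t=0$ on $F_t$. Hence $z\le0$ defines a facet of $P_D$. We show that it is not a row of $S^2$.

The rows of $S$ that vanish on $F_2$ are $1-x_1$ and $x_3$. Suppose that the cut from a vertex $p\in W$ of the cube vanishes on $F_2$, and put $\rho=y_1(p)/y_2(p)$. The coefficients of $x_2$ and $x_4$ in $y_1-\rho y_2$ are $3-\rho$ and $2-2\rho$. By (T), the basis rows involving $x_2$ and $x_4$ have $w_s\ge0$. Therefore

$$p_2=1\Rightarrow\rho\ge3,\qquad p_4=1\Rightarrow\rho\ge1,\qquad p_4=0\Rightarrow\rho\le1.$$

If $p_2=0$, then $p\in W$ forces $p_3=p_4=1$ and $\rho\in\{\frac14,\frac23\}$, a contradiction. So $p_2=1$, and hence $p_4=1$ and $\rho=(3+p_1+p_3)/(2-p_1+3p_3)\ge3$. This leaves only $p=(1,1,0,1)$, whose cut is

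$$g=-z+\tfrac14(1-x_1)+\tfrac34x_3.$$

Now suppose that $c_N$ is a positive multiple of $-z$ for some basis $N\subseteq S^1$. By (T), $c_N+\bar y_2$ is a nonnegative combination of those rows among $1-x_1$, $x_3$, $g$ that lie in $N$. Modulo $z$, it is a positive multiple of $(1-x_1)+2x_3$. The rows $x_3$ and $g$ alone cannot produce this, so $1-x_1\in N$.

The map $x\mapsto(1-x_1,x_3,x_2,x_4)$ preserves $S$ and $z$ and exchanges the terms. So $x_1\in N$ as well, which is impossible in a basis. The rank is therefore at least three. Appending the redundant row $y_1\le5$ reduces it to at most two.

Nevertheless, the rounds always end.

**Theorem 2** *If $q=2$, then every system describing a polytope has finite tableau rank.*

The proof uses two lemmas. The first finds a basis near an extreme point of a limit of polyhedra, by the classical device of maximizing a determinant. Arguing at extreme points of the limit is familiar from Owen and Mehrotra [12].

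**Lemma 2** *Let $R^1\subseteq R^2\subseteq\cdots$ be finite systems in $\mathbb R^d$, $d\ge1$. Let $\hat x$ be an extreme point of the set $Q$ of their common solutions, and let $O$ be a neighbourhood of $\hat x$. Then for some $k$ there are a basis $J\subseteq R^k$ and numbers $\sigma_s>0$ such that the simplex*

$$\Sigma=\Big\{x: s(x)\ge0\ (s\in J),\ \sum_{s\in J}s(x)/\sigma_s\le d\Big\}$$

*satisfies $\hat x\in\Sigma\subseteq O$.*

**Proof** Take $\hat x=0$ and write $s(x)=s(0)+a_sx$. The closed convex sets

$$E_k=\{x:|a_sx|\le s(0)+1/k\ \text{ for all } s\in R^k\}$$

contain $0$ and decrease to $Q\cap(-Q)=\{0\}$. By compactness they eventually miss any given sphere around $0$, and then lie inside it. Fix $k$ such that $E_k$ is bounded and $d^2E_k\subseteq O$, and put $\sigma_s=s(0)+1/k$.

The vectors $a_s/\sigma_s$, $s\in R^k$, span $\mathbb R^d$. Let $J$ consist of $d$ rows whose vectors have the largest absolute determinant. By Cramer's rule, every $a_r/\sigma_r$ is a combination of these $d$ vectors with coefficients in $[-1,1]$.

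We have $0\in\Sigma$, since $0\le s(0)\le\sigma_s$. For $x\in\Sigma$ and $s\in J$, both $s(x)$ and $s(0)$ lie in $[0,d\sigma_s]$, so $|a_sx|\le d\sigma_s$. Hence $|a_rx|\le d^2\sigma_r$ for all $r\in R^k$, that is, $x\in d^2E_k$. □

The second lemma describes tableau cuts that vanish on a prescribed part of $P_D$. Let $P$ have more than one point, and let $\ell=-z$ be valid for $P_D$ but not for $P$. With the scaling of Section 2.2, $y_t\ge z$ on $K$. Put

$$F_t=\{x\in K_t: z(x)=0\},\qquad M=\operatorname{span}F_2,\qquad V=\mathbb R^{n+1}/M .$$

Note that $y_t=0$ on $F_t$. Let $L$ be the space of linear functions vanishing on $M$, viewed as functions on $V$. It contains $z$ and $y_2$. Let

$$C=\{x\in V:s(x)\ge0\text{ for all } s\in S\cap L\}.$$

A *fibre basis* is a set $B\subseteq S\setminus L$ whose restrictions to $M$ form a basis of the dual of $M$, and such that $y_1=\sum_{s\in B}\mu_ss$ on $M$ with $\mu\ge0$. For a fibre basis put

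$$\pi_B=y_1-\sum_{s\in B}\mu_ss\in L,\qquad\text{and let}\qquad \phi=\max_B\pi_B .$$

The inequalities $\pi_B\le0$ are Benders cuts for the first term. For $x\in V$, let $x^B\in\mathbb R^{n+1}$ be the unique representative of $x$ at which the rows of $B$ vanish. It depends linearly on $x$, and $y_1(x^B)=\pi_B(x)$.

**Lemma 3**

(a) *Every $x\in C$ has a representative in $K$. Moreover, $y_2\ge z$ on $C$, and the only $x\in C$ with $y_2(x)\le0=z(x)$ is $0$.*

(b) *We have $\phi\ge z$ on $C$. If $x\in C$ and $\pi_B(x)=\phi(x)$, then there is a fibre basis $B'$ with $\pi_{B'}=\pi_B$ and $x^{B'}\in K$.*

(c) *Let $J\subseteq S^k\cap L$ consist of $\dim L-1$ independent rows with a common zero $p\in V$. Suppose that $x_0(p^B)$, $\pi_B(p)$ and $y_2(p)$ are positive. Write $\pi_B/\pi_B(p)-y_2/y_2(p)=\sum_{s\in J}w_ss$. Then $B\cup J$ is admissible, and its tableau cut is*

$$c=-\frac{\pi_B}{\pi_B(p)}+\sum_{s\in J}w_s^+s=-\frac{y_2}{y_2(p)}+\sum_{s\in J}w_s^-s\ \in L. \tag{6}$$

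**Proof** (a) Every row of $S\setminus L$ is positive at a relative interior point of $F_2$. Adding a large multiple of that point to any representative of $x$ gives a representative in $K$. Hence $y_2(x)\ge z(x)$. If $y_2(x)\le0=z(x)$, this representative lies in $F_2\subseteq M$.

(b) Minimize $y_1$ over the representatives of $x$ in $K$. This linear program is feasible and bounded below by $z(x)$, and its feasible region contains no line. Its basic dual feasible solutions are the vectors $\mu$ of the fibre bases, with values $\pi_B(x)$. So its optimum is $\phi(x)$.

If $B$ is dual optimal, then the rows with $\mu_s>0$ vanish at an optimal vertex. Complete them to $B'$ using other rows that vanish at this vertex.

(c) The $n$ rows of $B\cup J$ are independent and vanish at $p^B$, where $x_0$, $y_1$ and $y_2$ are positive. In the expansion of $\bar y_1-\bar y_2$, the rows of $B$ have coefficients $\mu_s/\pi_B(p)\ge0$, and the rows of $J$ have coefficients $w_s$. Now (2) gives (6). □

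**Proof of Theorem 2** We use induction on $n$; the case $n=0$ is trivial. If some $P^k$ is empty, we are done.

Suppose that some $P^k$ is nonempty but not full-dimensional. Then a nonconstant row $r\in S^k$ vanishes on it. Restrict $S^k$ to the hyperplane $r=0$. By (R), each row obtained there in $j$ rounds is the restriction of a row of $S^{k+j}$. So the induction hypothesis finishes the proof.

We may thus assume that every $P^k$ is full-dimensional. We show that $P_D$ is then full-dimensional, and that each of its facets is valid for some $P^k$.

*Step 1: if $\ell$ vanishes on $P_D$, then $\ell\ge0$ is valid for some $P^k$.* We may assume that $\ell$ is not valid for $P$, and we use the notation above. Since $z=0$ on $K_2$, Lemma 3(a) shows that $y_2>0$ on $C\setminus\{0\}$. Let $C^k\subseteq C$ be the cone defined by the rows of $S^k\cap L$.

Suppose that $\phi$ is positive somewhere on $C^k$. Choose a fibre basis $B$ and a vertex $p$ of the polytope $C^k\cap\{y_2=1\}$ so that $\pi_B(p)$ is as large as possible. Then $\pi_B(p)=\phi(p)>0$. By Lemma 3(b) we may assume that $p^B\in K$, so $x_0(p^B)>0$.

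Let $J$ be an optimal basis at $p$ for maximizing $\pi_B$ over this polytope. Then $\pi_B(p)y_2-\pi_B$ is a nonnegative combination of the rows of $J$. Thus $w\le0$ in (6), and $S^{k+1}$ contains the row $-\pi_B/\pi_B(p)$, which was not valid for $C^k$.

There are finitely many fibre bases. So eventually $z\le\phi\le0$ on $C^k$, and then $\ell\ge0$ on $P^k$.

If $P_D$ were not full-dimensional, we could apply Step 1 to $\ell$ and $-\ell$ for a nonconstant $\ell$ vanishing on $P_D$. This would put some $P^k$ in a hyperplane. Hence $P_D$ is full-dimensional.

*Step 2: every facet $\ell\ge0$ of $P_D$ is valid for some $P^k$.* Again assume that $\ell$ is not valid for $P$. Now $F_1+F_2$ spans the hyperplane $z=0$. Call a fibre basis *final* if $\pi_B$ is a multiple of $z$.

Let $f$ be a relative interior point of $F_1$. On $F_1$ we have $\pi_B\le y_1=0$. If $\pi_B(f)=0$, then $\pi_B$ vanishes on both $F_1$ and $F_2$, so $B$ is final. Thus

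$$\pi_B(f)<0\quad\text{for every nonfinal } B. \tag{7}$$

Put $R^0=S\cap L$. Obtain $R^{k+1}$ by adding to $R^k$ all cuts (6) with $J\subseteq R^k$ and $B$ nonfinal. Then $R^k\subseteq S^k\cap L$. Let

$$Q^k=\{x\in V: z(x)=1,\ s(x)\ge0\text{ for all } s\in R^k\},\qquad Q=\bigcap_kQ^k.$$

By (6), every row of every $R^k$ is a nonnegative combination of rows of $R^0$ and of functions $-\pi_B$ with $B$ nonfinal. Take a point of $K$ with $z=1$ and add a large multiple of $f$. By (7), the result represents a point of $Q$, so $Q\ne\emptyset$.

By Lemma 3(a), $y_2\ge1$ on $Q^0$, and the sublevel sets of $y_2$ on $Q^0$ are compact. Hence the minimizers of $y_2$ on $Q$ form a nonempty compact face $\Phi$ of $Q$.

We claim that if $\hat x$ is an extreme point of $Q$ and $\pi_B(\hat x)=\phi(\hat x)$, then $B$ is final. This is clear if $\dim L=1$. Otherwise, suppose that $B$ is nonfinal. By Lemma 3(b) we may assume that $\hat x^B\in K$. Then

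$$O=\{x\in V: z(x)=1,\ x_0(x^B)>0,\ \pi_B(x)>0,\ y_2(x)>0\}$$

is a neighbourhood of $\hat x$ in the affine space $z=1$. Take $k$, $J$ and $\Sigma$ from Lemma 2. The apex of $J$ lies in $O$, so the cut $c$ in (6) belongs to $R^{k+1}$.

At each vertex of $\Sigma$, at most one row of $J$ is nonzero. So at least one of the two sums in (6) vanishes there. As the vertex lies in $O$, the cut $c$ is negative at it. Hence $c(\hat x)<0$, contradicting $\hat x\in Q$. This proves the claim.

In particular, a final fibre basis exists. Let $\kappa$ be the largest number such that $\pi_B=\kappa z$ for some final $B$. We have $\phi\ge\kappa$ on $Q$. By the claim, equality holds at the extreme points of $\Phi$. By convexity, $\phi=\kappa$ on all of $\Phi$, and $\kappa\ge1$ by Lemma 3(b).

For each $k$, let $p_k$ be a vertex of $Q^k$ minimizing $y_2$, with optimal basis $J_k\subseteq R^k$. Since $y_2(p_k)\le\min_Qy_2$, a subsequence converges to a point $\bar x\in\Phi$. Lemma 3(b) gives a fibre basis $B$ with $\pi_B=\kappa z$ and $\bar x^B\in K$. Then $x_0(\bar x^B)>0$, so $x_0(p_k^B)>0$ for some $k$.

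Apply Lemma 3(c) to $B$ and $J_k$. By optimality, $y_2-y_2(p_k)z$ is a nonnegative combination of the rows of $J_k$, so $w\le0$. The cut is $-\pi_B/\kappa=\ell$. Hence $\ell\in S^{k+1}$.

Since $P_D$ has finitely many facets, the theorem follows. □

## 5 Disjunctions with three or more terms

We call (1) *irredundant* if $W\ne\emptyset$ and its closure $\overline W$ has $q$ facets. In this section the polytopes have additional variables that do not occur in (1). We keep the name $W$ for the set of violating points in the larger space. The obstruction already appears for a pyramid with five facets.

**Lemma 4** *Suppose that (1) is a disjunction on $\mathbb R^2$, $W\neq\emptyset$, and $\overline W$ has at least three sides. Redundant terms are allowed. Then some polytope in $\mathbb R^3$, given by its five facets, has infinite tableau rank.*

**Proof** The polygon $\overline W$ has a bounded side $[a,b]$. Number the terms so that this side lies on $y_3=0$, and the adjacent sides through $a$ and $b$ lie on $y_1=0$ and $y_2=0$. Let $h=(a+b)/2$ and choose $x^*\in W$. In coordinates $(x,\xi)\in\mathbb R^2\times\mathbb R$, put

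$$G=\operatorname{conv}\{(a,0),\,(b,0),\,(h,1),\,(h,-1)\},\qquad P=\operatorname{conv}\big(G\cup\{(x^*,0)\}\big).$$

Every point of $P\setminus G$ lies in $W$, so $P_D=G$. The row $y_3\ge0$ of the base $G$ lies in no admissible basis. The other four rows have nonzero $\xi$-coefficients.

We show by induction that every generated cut has a nonzero $\xi$-coefficient. Let $N$ be an admissible basis of three rows with nonzero $\xi$-coefficients, and suppose that $c_N$ does not depend on $\xi$. Then the left-hand side of (2) does not depend on $\xi$ for any $t$. So whenever $u^t\ne0$, its support contains rows with $\xi$-coefficients of both signs.

Not all $u^t$ are zero, since $\bar y_1\ne\bar y_3$. Hence exactly one of the three rows, say $r$, has a sign different from the other two. This row satisfies

$$u^t_r>0\quad\text{whenever } u^t\ne0 .$$

By (2), $u_r^t=0$ for some $t$. For this $t$ we have $u^t=0$, that is, $c_N=-\bar y_t$. Both $c_N$ and $y_t$ are nonnegative on $G$, so $c_N$ vanishes on $G$.

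Neither $y_1$ nor $y_2$ vanishes on all of $G$. Therefore $u^1\ne0$ and $u^2\ne0$, and so $u^1_r,u^2_r>0$. By (T), $r$ vanishes at $(a,0)$ and at $(b,0)$, and hence at $(h,0)$. But $r\ge0$ at both $(h,1)$ and $(h,-1)$. So its $\xi$-coefficient is zero, a contradiction.

Thus every row of $S^k$ other than $y_3$ has a nonzero $\xi$-coefficient. Being nonnegative at $(h,\pm1)$, it is positive at $(h,0)$. So $P^k$ contains points near $(h,0)$ with $y_3>0$, and $P^k\ne G$. □

**Example 3** Take the lattice-free triangle disjunction $x_1\le0\vee x_2\le0\vee x_1+x_2\ge2$ and the five rows

$$x_2\ge0,\qquad x_1-2x_2\pm\xi\ge0,\qquad 2-x_1-2x_2\pm\xi\ge0 .$$

The single lift-and-project cut $x_2\le0$ gives $P_D$. No finite number of rounds of tableau cuts from this triangle implies it.

Infinite rank carries over to higher dimensions through pyramids.

**Lemma 5** *Let $S$ describe a polytope $P$ inside a hyperplane $\Pi$, and let $o\notin\Pi$ satisfy $\min_ty_t(o)=0$. Describe $\hat P=\operatorname{conv}(P\cup\{o\})$ by the following system $\hat S$: a row $r$ with $r=0$ on $\Pi$ and $r(o)=1$, and the rows of $S$, each extended so as to vanish at $o$. If $S$ has infinite tableau rank, then so does $\hat S$.*

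**Proof** We show by induction that $\hat S^k$ consists of $r$ and the extended rows of $S^k$. A basis without $r$ has apex $o\notin W$. The admissible bases containing $r$ correspond to those of $S^k$, and by (R) their cuts agree on $\Pi$.

It remains to check that such a cut $c$ vanishes at $o$. Evaluating (2) at $o$ gives $c(o)+\bar y_t(o)=u_r^t$ for every $t$. Taking the minimum over $t$ gives $c(o)=0$.

Thus $\hat P^k\cap\Pi=P^k$. Since $P$ is a face of $\hat P$, we also have $\hat P_D\cap\Pi=P_D$. So $\hat P^k=\hat P_D$ would imply $P^k=P_D$. □

**Theorem 3** *Let (1) be an irredundant disjunction on $\mathbb R^n$ with $q\ge3$.*

(a) *Some full-dimensional polytope in $\mathbb R^{n+1}$, given by its facets, has infinite tableau rank.*

(b) *Suppose that $W\subseteq\mathbb R^n$ is bounded. Then some polytope, with further additional variables and given by its facets, has infinite rank even after any finite set of valid inequalities in the variables $x$ is appended.*

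(c) *Suppose that the affine functions $y_1,\dots,y_q$ are linearly dependent. Then some polytope in $\mathbb R^{n+1}$ has infinite rank for every system describing it.*

**Proof** (a) Choose a point in the relative interior of each of three facets of $\overline W$. The open segment between any two of them lies in $W$. So they are not collinear, and their plane meets $\overline W$ in a polygon with nonempty interior and at least three sides.

Lemma 4 gives a polytope of infinite rank in the product of this plane with the $\xi$-axis. The boundary of $W\times\mathbb R$ affinely spans $\mathbb R^{n+1}$. We can therefore apply Lemma 5 repeatedly, with apexes on this boundary, until the polytope is full-dimensional.

(b) Start from the polytope in (a). For each vertex of $\overline W$, introduce a new variable and apply Lemma 5 with an apex lying over that vertex. The projection of the resulting polytope to the $x$-space contains $\overline W$. So a nonconstant valid row in the variables $x$ is positive on $W$, and it lies in no admissible basis. Appending such rows changes none of the sets $P^k$.

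(c) Choose $n$ affinely independent points in each facet of $\overline W$, and let $G$ be the convex hull of all these points. Let $P$ be the pyramid with base $G\times\{0\}$ and apex $(x^*,1)$, where $x^*\in W$. Then $P_D=G\times\{0\}$.

Suppose that $P^k=P_D$. A row of $S^k$ vanishing at a relative interior point of the base is a multiple of $\xi$. So some row of $S^k$ is a negative multiple of $\xi$. This row is not valid for $P$, so it is a tableau cut $c_N$.

The apex of $N$ has $\xi>0$. Hence the restrictions of the rows of $N$ to $\xi=0$ are linearly independent. For each $t$, some row has $u^t_s>0$, since $c_N+\bar y_t\neq0$. By (T), this row vanishes at the $n$ points chosen on $y_t=0$, so its restriction is a nonzero multiple of $y_t$. Different terms give different rows, because no two of the $y_t$ are proportional. Thus $y_1,\dots,y_q$ are linearly independent, a contradiction. □

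Part (b) applies to all lattice-free triangles, and shows that bounding rows do not help there. Part (c) applies to all planar polygons with at least four sides. Combining Theorems 2 and 3 gives the following.

**Corollary 2** *An irredundant disjunction with $q\ge2$ terms has finite tableau rank for every system describing a polytope, additional variables being allowed, if and only if $q=2$.*

## 6 Final remarks

In the presence of a bounding row, the correspondence of Balas and Perregaard extends to general two-term disjunctions at the cost of one auxiliary tableau cut. Theorem 1 reads the two bases from a CGLP solution. It does not give a pivoting rule that finds them without solving the CGLP.

Boundedness cannot simply be omitted from Theorem 2. If the row $x_2\le2$ is deleted from Example 1, no basis is admissible, although $P\neq P_D$.

The proof of Theorem 2 gives no explicit bound on the number of rounds. Example 2 shows that the worst case without a bounding row is at least three. We do not know whether it is bounded by a constant, or by a function of $n$.

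## References

[1] Andersen, K., Cornuéjols, G., Li, Y., Split closure and intersection cuts, Mathematical Programming, 102 (2005) 457–493.

[2] Balas, E., Intersection cuts—a new type of cutting planes for integer programming, Operations Research, 19 (1971) 19–39.

[3] Balas, E., Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics, 89 (1998) 3–44.

[4] Balas, E., Ceria, S., Cornuéjols, G., A lift-and-project cutting plane algorithm for mixed 0-1 programs, Mathematical Programming, 58 (1993) 295–324.

[5] Balas, E., Kis, T., On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts, Mathematical Programming, 160 (2016) 85–114.

[6] Balas, E., Perregaard, M., A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming, Mathematical Programming, 94 (2003) 221–245.

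[7] Balas, E., Serra, T., When lift-and-project cuts are different, INFORMS Journal on Computing, 32 (2020); arXiv:1809.05794.

[8] Basu, A., Cornuéjols, G., Margot, F., Intersection cuts with infinite split rank, Mathematics of Operations Research, 37 (2012) 21–40.

[9] Del Pia, A., On the rank of disjunctive cuts, Mathematics of Operations Research, 37 (2012) 372–378.

[10] Glover, F., Polyhedral convexity cuts and negative edge extensions, Zeitschrift für Operations Research, 18 (1974) 181–186.

[11] Kis, T., Lift-and-project for general two-term disjunctions, Discrete Optimization, 12 (2014) 98–114.

[12] Owen, J.H., Mehrotra, S., A disjunctive cutting plane procedure for general mixed-integer linear programs, Mathematical Programming, 89 (2001) 437–448.
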